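# How Relevant Can the k-th Most Recent App Be? Near-Tight Bounds for Markov-Modulated Usage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

App-aware query auto-completion gives one weight to each position in the list of unique recently opened apps. We ask how much a single position can matter. Let $r_k$ be the probability that a query concerns the $k$-th most recent app. We model openings and queries as Poisson processes with proportional rates, driven by a hidden intent that is a finite stationary Markov chain. Then $r_k$ is also the probability of stack distance $k$ in an LRU cache.

For a constant intent, $r_k$ is known to be nonincreasing, so $r_k\le 1/k$. We prove that the supremum of $r_k$ over reversible intents is $k^{-1/2}$ up to a factor $O(\sqrt{\log k})$, and that the supremum over all intents is $(1+o(1))/\ln k$. Even a reversible intent can make position $k$ more relevant than position 1 by a factor $k^{1/4-o(1)}$. For reversible opening sequences without the Poisson assumption, we obtain the exponent $1/2$ for the last position. For these sequences we also show that no run of $o(k)$ positions starting at $k$ carries constant probability.

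**Keywords:** Query Auto-Completion; Recency; Move-to-Front; Stack Distance; Reversible Markov Chain

## 1. INTRODUCTION

A mobile device knows which apps its user has just opened, and this can help to complete a query. The AppAware model of Zhang et al. [13] lists the recently opened apps, keeps only the latest opening of each, and learns a weight $\beta_k$ for position $k$. Its authors motivate these weights by suggesting that relevance fades down the list.

Removing duplicates complicates that suggestion. Position $k$ has no fixed age: an app gets there when exactly $k-1$ other apps have been opened since its last use. Consider a user who goes through $k$ apps in a fixed order. The next app is always the oldest one, so all the relevance sits at position $k$. This user, however, is perfectly regular and has a preferred direction in time.

**The Question.** Suppose that openings occur at random times, at rates set by a drifting intent. How much relevance can still collect at one position? What if the drift is reversible, so that it has no preferred direction? The return times of reversible chains cannot concentrate [6], and one might expect the bound $1/k$ for a constant intent to survive up to logarithms. It does not.

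**The Method.** The number of distinct apps in a time interval is not additive, so the spectral representation of return times does not apply to it. We work instead with the variance of this number. Large variance blurs the position of an app. Small variance makes long absences rare. The two effects balance at $k^{-1/2}$, whatever the variance is.

Our contributions are the following.

- For every reversible intent, $r_k=O(\sqrt{\ln k/k})$. The constant does not depend on the number of apps, the rates, or the mixing time. Over arbitrary intents the supremum is $(1+o(1))/\ln k$ (§3.3).
- Without the Poisson assumption, we prove two bounds for reversible opening sequences: the same $O(\sqrt{\ln k/k})$ for the last position, and a bound on every short run of positions (§3.4).
- We construct reversible intents with $r_k=\Omega(1/\sqrt{k\ln k})$, and others with $r_k/r_1=\Omega(k^{1/4}/\sqrt{\ln k})$ (§4).

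**Table 1: The supremum of $r_k$ under Poisson openings.**

| Intent | Supremum | Source |
|---|---|---|
| Constant | $1/k$ | follows from [2] |
| Reversible | between $c/\sqrt{k\ln k}$ and $C\sqrt{\ln k/k}$ | Theorems 3.4, 4.1 |
| Arbitrary | $(1+o(1))/\ln k$ | Theorem 3.5 |

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. RECENCY AND RELEVANCE

**Terminology.**

*Intent:* An irreducible stationary Markov chain $(Z_t)_{t\in\mathbb R}$ on a finite set, with stationary law $\mu$.

*Openings:* Each app $b$ in a finite set $\mathcal A$ has a rate $\lambda_b(z)\ge0$, positive in at least one state. Given $Z$, the apps are opened by independent Poisson processes with rates $\lambda_b(Z_t)$. Rescaling time changes nothing below, so in proofs we take $\sum_{z,b}\mu(z)\lambda_b(z)=1$.

*Recency list:* The apps sorted by their latest opening, newest first.

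*Typical query:* Given $Z$, queries about app $b$ arrive independently of the openings, at a rate proportional to $\lambda_b(Z_t)$. A typical query is placed at time 0 and has the following law $\mathbb P^*$. Draw $(Z_0,a)=(z,b)$ with probability $\mu(z)\lambda_b(z)$, run the intent in both directions, and draw the openings. Thus
$$\mathbb E^*[F(a)]=\mathbb E\sum_b\lambda_b(Z_0)F(b).$$

*Relevance:* With $K$ the position of $a$ in the list at time 0, we put $r_k=\mathbb P^*(K=k)$.

By the Mecke formula for Poisson processes, $r_k$ is also the long-run fraction of openings that find their app at position $k$. Hence $r_1+\dots+r_k$ is the hit ratio of a least-recently-used (LRU) cache of size $k$ [11].

To relate $r_k$ to AppAware, keep only its recency term, with one query topic per app, an indicator query–app signal, and no truncation of the lists. The expected log-likelihood is then $\sum_k r_k\ln(e^{\beta_k}/\sum_i e^{\beta_i})$. It is maximized by $\beta_k=\ln r_k+\text{const}$.

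**Example 1 (Constant Intent).** With one intent state, the openings are independent. The LRU miss ratio is then convex in the cache size [2]. So $r_1\ge r_2\ge\cdots$ and $r_k\le1/k$, with equality for $k$ equally popular apps.

**Example 2 (Routine).** Let the intent move in one direction around a cycle of $kn$ states, leaving each state at rate $n$. Split the cycle into $k$ blocks of $n$ consecutive states, and open app $i$ at rate $\theta$ in block $i$ only. A visit to a block has $\theta$ openings on average. It has none with probability $\delta=(1+\theta/n)^{-n}$, independently of other visits. The first opening of a visit is at position $k$ whenever the preceding $k-1$ visits all had openings. Therefore
$$r_k\ge(1-\delta)^k/\theta. \tag{2.1}$$

## 3. BOUNDING THE RELEVANCE

### 3.1 Overview

An app reaches position $k$ only after a long absence. Let $V$ be the variance, given the intent, of the number of distinct apps opened during that absence. The chance of landing exactly at $k$ is at most about $1/\sqrt V$.

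Suppose that long absences with variance about $V$ have probability $p$. By reversibility, an opening has such an absence on both sides with probability at least $p^2$. These isolated openings themselves contribute to the variance, which forces $p^2\lesssim V/k$. The product $p/\sqrt V$ is then at most about $k^{-1/2}$.

### 3.2 Windows

For a time interval $J$, put $\Lambda_b(J)=\int_J\lambda_b(Z_t)\,dt$ and
$$\Lambda(J)=\sum_b\Lambda_b(J),\qquad \Phi(J)=\sum_b\bigl(1-e^{-\Lambda_b(J)}\bigr),\qquad V(J)=\sum_b e^{-\Lambda_b(J)}\bigl(1-e^{-\Lambda_b(J)}\bigr).$$
Given $Z$, the number of distinct apps opened in $J$ has mean $\Phi(J)$ and variance $V(J)$.

**LEMMA 3.1.** *For every bounded interval $J$ with $\Phi(J)>0$:*

*(i)* $\sum_b\Lambda_b(J)e^{-\Lambda_b(J)}\le\Lambda(J)V(J)/\Phi(J)$;

*(ii)* $\Lambda(J)\ge\Phi(J)\ln\bigl(\Phi(J)/V(J)\bigr)$;

*(iii)* $|V(J')-V(J)|\le|\Phi(J')-\Phi(J)|$ *whenever one of the intervals $J,J'$ contains the other.*

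The proof is in Appendix A.1.

For $0<\ell<|\mathcal A|$, define the backward and forward *windows* $J_\ell^-(t)=[T^-_\ell(t),t]$ and $J_\ell^+(t)=[t,T^+_\ell(t)]$ by
$$T_\ell^-(t)=\sup\{s\le t:\Phi[s,t]\ge\ell\},\qquad T_\ell^+(t)=\inf\{u\ge t:\Phi[t,u]\ge\ell\}.$$
They are almost surely bounded, and both have $\Phi=\ell$. We omit the argument $t$ when it is 0. The next lemma bounds long absences of small variance, first on one side and then on both. It does not need reversibility.

**LEMMA 3.2.** *For $0<x<\ell<|\mathcal A|$,*
$$\mathbb E^*\bigl[e^{-\Lambda_a(J_\ell^-)}\,\mathbf 1\{V(J_\ell^-)\le x\}\bigr]\le\frac1{\ln(\ell/x)}, \tag{3.1}$$
$$\mathbb E^*\bigl[e^{-\Lambda_a(J_\ell^-)-\Lambda_a(J_\ell^+)}\,\mathbf 1\{V(J_\ell^-)\le x\}\bigr]\le\frac x\ell. \tag{3.2}$$

The proof is in Appendix A.2.

Fix $2\le k\le|\mathcal A|$. Let $\tau<0$ be the time of the latest opening of $a$, and put
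$$v=1+V(J^-_{k-1}),\qquad d=\max\{0,\;k-1-\Phi[\tau,0]\}. \tag{3.3}$$
Thus $v$ measures the noise at position $k$, and $d$ measures how far the absence of $a$ falls short of that position.

**LEMMA 3.3.** $\mathbb P^*(K=k\mid Z,a,\tau)\le C/(\sqrt v+d)$.

The proof is in Appendix A.3.

### 3.3 Main Bounds

**THEOREM 3.4.** *In the model of §2 with a reversible intent, $r_k\le C\sqrt{\ln k/k}$ for every $k\ge2$.*

**THEOREM 3.5.** *The supremum of $r_k$ over all models of §2 is $(1+o(1))/\ln k$ as $k\to\infty$.*

Both theorems are proved in Appendix A.4.

### 3.4 Openings without Poisson Noise

A *reversible opening sequence* is $X_n=f(Y_n)$, $n\in\mathbb Z$, where $Y$ is a stationary, irreducible, reversible Markov chain on a finite set and $f$ maps its states onto the apps. Here $r_k$ denotes the probability that an opening finds its app at position $k$.

This class contains random walks on weighted graphs of apps. It also contains the model of §2 with a reversible intent. To see this, let $Y_n$ be the pair (intent, app) at the $n$-th opening. If the intent has generator $Q$, then $Y$ moves from $(z,b)$ to $(z',b')$ with probability $G(z,z')\lambda_{b'}(z')$, where $G=(\operatorname{diag}(\sum_b\lambda_b)-Q)^{-1}$. The matrix $\mu(z)G(z,z')$ is symmetric, so $Y$ is reversible.

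Theorem 3.4 extends to the whole class if the log is sampled.

**COROLLARY 3.6.** *Keep each term of a reversible opening sequence independently with probability $\rho\in(0,1)$. The kept sequence has $r_k\le C(1-\rho)^{-1}\sqrt{\ln k/k}$ for every $k\ge2$.*

The next two results need no sampling.

**THEOREM 3.7.** *For every reversible opening sequence and all integers $1\le j\le k/2$,*
$$r_{k+1}+\dots+r_{k+j}\le\sqrt{3/\lfloor\log_2(k/j)\rfloor}.$$

**THEOREM 3.8.** *A reversible opening sequence on exactly $k\ge2$ apps has $r_k\le\sqrt{(2+\ln k)/(k-1)}$.*

The three proofs are in Appendices A.5–A.7.

**REMARK 3.9 (CACHE CLIFFS).** Theorem 3.7 says that, under reversible requests, enlarging an LRU cache from $k$ to $k+o(k)$ slots gains only $o(1)$ in hit ratio. This fails without reversibility, even with Poisson openings. Take $n=\theta=1$ in Example 2. A quarter of the openings are first in their visit and follow an opening of the same app one round earlier. Their position is $1+\mathrm{Bin}(k-1,1/2)$, so $O(\sqrt k)$ positions near $k/2$ carry constant probability.

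## 4. TIGHTNESS

The exponent $1/2$ is attained by combining two kinds of apps. A few *clock apps* follow a random walk on a cycle of length about $m$. An absence during which the walk crosses the cycle has probability about $1/m$ and lasts about $m^2$ steps. That is long enough to open all of about $m^2/\ln m$ *background apps*, so the position of the absent app becomes exact.

**THEOREM 4.1.** *For all sufficiently large $k$ and every $\varepsilon\in[k^{-1/2},1/2]$, there is a model of §2 with $k$ apps and a reversible intent such that*
$$r_k\ge c\sqrt{\frac{\varepsilon}{k\ln k}}\qquad\text{and}\qquad r_1\le\varepsilon^2+\frac2k .$$

The proof is in Appendix A.8.

The choice $\varepsilon=1/2$ matches Theorem 3.4 within a factor $O(\ln k)$. The choice $\varepsilon=k^{-1/2}$ gives $r_k/r_1\ge ck^{1/4}/\sqrt{\ln k}$. The idealized AppAware weights of §2 then satisfy $\beta_k-\beta_1\ge(1/4-o(1))\ln k$, although the intent has no preferred direction.

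A hidden intent is not needed to attain the exponent.

**THEOREM 4.2.** *For all sufficiently large $k$, there is a reversible Markov chain on $k$ states whose own state sequence has $r_k\ge c/\sqrt{k\ln k}$.*

The proof is in Appendix A.9. For such a chain, $r_k$ is the probability of visiting every state before returning to a stationary starting point. By Theorems 3.8 and 4.2, the supremum of this probability over reversible $k$-state chains is $k^{-1/2+o(1)}$.

## 5. RELATED WORK

The position weights that prompted this study come from AppAware [13]. The recency list is the LRU stack [11], or equivalently the move-to-front list. For independent requests, van den Berg and Towsley [2] proved convexity of the miss ratio, and Long [9] recently proved monotonicity properties in the popularity vector. For Markov requests, formulas for the search cost appear in [5, 8]. Markov-modulated requests were studied in [4, 7], with an emphasis on tail asymptotics for given popularity laws. Cache cliffs are commonly traced to repeated scans [1, 14], as in Example 2. We know of no earlier bound on $r_k$ that tends to zero uniformly over reversible or Markov-modulated requests.

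The closest results concern time rather than position. Gurel-Gurevich and Nachmias [6] proved that the return time $\tau_o$ of simple random walk on an infinite graph satisfies $\mathbb P(\tau_o=t\mid\tau_o\ge t)\le C\ln(t\deg o)/t$. Related bounds for hitting times appear in [3, 12]. Lovász and Winkler [10] studied the last new vertex of a random walk, which corresponds to our last position.

Several of our tools are borrowed. Splitting a reversible path into two conditionally independent halves is standard, and is used for return times in [6]. That paper also attaches expanders to a path to build extremal examples, and the construction for Theorem 4.2 is similar in spirit. The covering step in Lemma 3.2 is the classical one behind the maximal ergodic theorem. The Fourier estimate in Lemma 3.3 is also standard.

## 6. CONCLUSION AND DISCUSSION

Under Poisson openings, the largest possible relevance of position $k$ is $1/k$ for a constant intent, about $k^{-1/2}$ for a reversible one, and about $1/\ln k$ in general. Reversibility limits the relevance of an old position but does not make relevance decrease along the list. A ranker that forces its position weights to decrease therefore assumes more than reversible drift. These are worst-case statements about a model, and we have not tested them on usage logs.

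Three questions remain open. A factor $O(\ln k)$ separates Theorems 3.4 and 4.1. We do not know whether $1/4$ is the best exponent for $r_k/r_1$. Finally, for unsampled reversible opening sequences and positions other than the last, we have proved only $r_k=O(1/\sqrt{\ln k})$, by Theorem 3.7. We conjecture that the exponent $1/2$ holds there too.

## APPENDIX

## A. THEORETICAL ANALYSIS

### A.1 Proof of Lemma 3.1

Drop $J$ from the notation. Give each app with $\Lambda_b>0$ the probability weight $(1-e^{-\Lambda_b})/\Phi$. Under these weights, $e^{-\Lambda_b}$ has mean $V/\Phi$ and $\Lambda_b/(1-e^{-\Lambda_b})$ has mean $\Lambda/\Phi$. Their product has mean $\sum_b\Lambda_be^{-\Lambda_b}/\Phi$.

The first function decreases in $\Lambda_b$ and the second increases. Chebyshev's sum inequality therefore gives (i).

The mean of $\Lambda_b$ is at most $\Lambda/\Phi$. Jensen's inequality gives $V/\Phi\ge e^{-\Lambda/\Phi}$, which is (ii).

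For (iii), enlarging the interval increases every $p_b=1-e^{-\Lambda_b}$, and $p(1-p)$ is 1-Lipschitz on $[0,1]$. □

### A.2 Proof of Lemma 3.2

Drop the subscript $\ell$. The function $T^-$ is nondecreasing. Let $B=\{t:V(J^-(t))\le x\}$.

For $t<t'$, both $J^-(t)$ and $J^-(t')$ lie in $[T^-(t),t']$, where $\Phi\le\ell+\Lambda[t,t']$. By Lemma 3.1(iii), their variances differ by at most $2\Lambda[t,t']$. Hence $B$ is closed.

*Covering step.* Let $g\ge0$ be a bounded stationary process that vanishes outside $B$. Suppose that
$$\int_{J^-(t)}g(s)\,ds\le\gamma\,\Lambda(J^-(t))\qquad\text{for all }t\in B. \tag{A.1}$$
We claim that $\mathbb Eg(0)\le\gamma$.

For $M>0$, choose $t_1=\max(B\cap[0,M])$ and $t_{i+1}=\max(B\cap[0,T^-(t_i)])$, stopping when the set is empty. The procedure ends because every window has length at least $\ell/\max_z\sum_b\lambda_b(z)$. The chosen windows have disjoint interiors, cover $B\cap[0,M]$, and lie in $[T^-(0),M]$. Thus
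$$\int_0^Mg(s)\,ds\le\gamma\,\Lambda[T^-(0),M].$$
By the ergodic theorem, $\Lambda[T^-(0),M]/M\to1$ almost surely. Dividing by $M$ and applying the reverse Fatou lemma proves the claim.

*Proof of (3.1).* Take
$$g(s)=\mathbf 1_B(s)\sum_b\lambda_b(Z_s)e^{-\Lambda_b(J^-(s))}.$$
Then $\mathbb Eg(0)$ is the left side of (3.1). Let $t\in B$ and $J=J^-(t)$. For $s\in J$ we have $J^-(s)\supseteq[T^-(t),s]$. Therefore
$$\int_Jg\le\sum_b\int_J\lambda_b(Z_s)e^{-\Lambda_b[T^-(t),s]}\,ds=\Phi(J)=\ell\le\frac{\Lambda(J)}{\ln(\ell/x)},$$
where the last step is Lemma 3.1(ii). This is (A.1) with $\gamma=1/\ln(\ell/x)$.

*Proof of (3.2).* Take
$$g(s)=\mathbf 1_B(s)\sum_b\lambda_b(Z_s)e^{-\Lambda_b(J^-(s))-\Lambda_b(J^+(s))}.$$
Again let $t\in B$ and $J=J^-(t)$. For $s\in(T^-(t),t]$ we have $\Phi[s,t]<\ell$, so $T^+(s)>t$. Hence $J^-(s)\cup J^+(s)\supseteq J$. By Lemma 3.1(i),
$$\int_Jg\le\sum_b\Lambda_b(J)e^{-\Lambda_b(J)}\le\frac x\ell\,\Lambda(J).$$
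This is (A.1) with $\gamma=x/\ell$. □

### A.3 Proof of Lemma 3.3

Let $N$ be a finite sum of independent Bernoulli variables with variances $\sigma_b^2$, and let $\sigma^2=\sum_b\sigma_b^2$. We first show that for every integer $j$,
$$\mathbb P(N=j)\le\frac{C}{1+\sigma+|j-\mathbb EN|}. \tag{A.2}$$

Write $\varphi(\theta)=\mathbb Ee^{i\theta(N-\mathbb EN)}=\prod_b\varphi_b(\theta)$, where $\varphi_b$ is the characteristic function of a centered summand. For $|\theta|\le\pi$,
$$|\varphi_b(\theta)|^2=1-4\sigma_b^2\sin^2(\theta/2)\le e^{-4\sigma_b^2\theta^2/\pi^2},\qquad|\varphi_b'(\theta)|\le\sigma_b^2|\theta|.$$
Fourier inversion gives
$$\mathbb P(N=j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\theta(j-\mathbb EN)}\varphi(\theta)\,d\theta,$$
so $\sigma\,\mathbb P(N=j)\le C$. The integrand is periodic, so integration by parts leaves no boundary term. Since $\sigma_b^2\le1/4$,
$$|j-\mathbb EN|\,\mathbb P(N=j)\le\frac1{2\pi}\int_{-\pi}^\pi|\varphi'(\theta)|\,d\theta\le C\int_{\mathbb R}\sigma^2|\theta|e^{-2\sigma^2\theta^2/\pi^2}d\theta\le C.$$
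Adding these two bounds and $\mathbb P(N=j)\le1$ proves (A.2).

Now put $I=[\tau,0]$ and $\Delta=|\Phi(I)-k|$. Given $(Z,a,\tau)$, the variable $K-1$ is a sum of independent Bernoulli variables with means $1-e^{-\Lambda_b(I)}$, $b\ne a$. The conditional mean of $K$ is within 1 of $\Phi(I)$, and its conditional variance is at least $V(I)-1/4$. By (A.2),
$$\mathbb P^*(K=k\mid Z,a,\tau)\le\frac{C}{1+\sqrt{V(I)}+\Delta}.$$
The intervals $I$ and $J^-_{k-1}$ are nested, so Lemma 3.1(iii) gives $v\le V(I)+\Delta+2$. Also $d\le\Delta$. Hence $\sqrt v+d\le2(1+\sqrt{V(I)}+\Delta)$. □

### A.4 Proofs of Theorems 3.4 and 3.5

We may assume $k\le|\mathcal A|$, since otherwise $r_k=0$. Define $(v',d')$ as in (3.3), using the forward window and the first opening of $a$ after time 0.

Let $1\le x<k/4$ and $\ell=k-1-x$, so that $\ell>k/2$. We use three observations.

- If $v\le x$, then $V(J^-_\ell)\le2x$, by Lemma 3.1(iii).
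- If $d\le x$, then $a$ is not opened in the interior of $J^-_\ell$.
- If $d'\le x$, then $a$ is not opened in the interior of $J^+_\ell$.

Given $(Z,a)$, these two absences are independent, with probabilities $e^{-\Lambda_a(J_\ell^-)}$ and $e^{-\Lambda_a(J_\ell^+)}$. Lemma 3.2, applied with $2x$ in place of $x$, gives
$$\mathbb P^*(v\le x,\ d\le x)\le\frac1{\ln(k/(4x))}, \tag{A.3}$$
$$\mathbb P^*(v\le x,\ d\le x,\ d'\le x)\le\frac{4x}k. \tag{A.4}$$
Inequality (A.4) holds trivially for $x\ge k/4$ as well.

*Theorem 3.4.* Given $(Z_0,a)$, the pairs $(v,d)$ and $(v',d')$ are independent by the Markov property. They have the same conditional law by reversibility. Put $h=1/(\sqrt v+d)$ and $h'=1/(\sqrt{v'}+d')$. Lemma 3.3 and the Cauchy–Schwarz inequality give
$$r_k^2\le C(\mathbb E^*h)^2\le C\,\mathbb E^*\bigl[\mathbb E^*[h\mid Z_0,a]^2\bigr]=C\,\mathbb E^*[hh'].$$

Let $W=\max\{\min(v,v'),d,d'\}$. Since $v,v'\ge1$, we have $W\ge1$ and
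$$\frac1{hh'}\ge\sqrt{vv'}+d+d'\ge W.$$
By (A.4) and its mirror image, $\mathbb P^*(W\le x)\le8x/k$ for all $x\ge1$. Consequently
$$\mathbb E^*[hh']\le\mathbb E^*\frac1W=\int_1^\infty\frac{\mathbb P^*(W\le x)}{x^2}\,dx\le\frac{8\ln k+1}{k}.$$

*Theorem 3.5.* Outside the event in (A.3), we have $\sqrt v+d\ge\sqrt x$. Lemma 3.3 gives
$$r_k\le\frac1{\ln(k/(4x))}+\frac C{\sqrt x}.$$
With $x=(\ln k)^4$, this is $(1+o(1))/\ln k$ uniformly over models.

For the lower bound, take $\theta=\ln k+\ln\ln k$ in Example 2 and let $n\to\infty$. Then $\delta\to1/(k\ln k)$, and the right side of (2.1) tends to $(1-o(1))/\ln k$. □

### A.5 Proof of Corollary 3.6

Let each step of $Y$ last an independent exponential time of mean 1. This defines a reversible intent $Z$. Open app $f(Z_t)$ at rate $\theta=\rho/(1-\rho)$.

Each step contains an opening independently with probability $\theta/(1+\theta)=\rho$. Thus the first openings of the steps have the law of the kept sequence. All other openings are at position 1 and leave the list unchanged.

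First openings form a fraction $\rho/\theta=1-\rho$ of all openings. For $k\ge2$, the relevance in this model is therefore $1-\rho$ times that of the kept sequence. Apply Theorem 3.4. □

### A.6 Proof of Theorem 3.7

Let $\alpha=r_{k+1}+\dots+r_{k+j}$, and fix an integer $u$ with $j\le u\le k/2$. Let $B$ be the set of apps whose positions just after opening 0 lie in $(k-2u,k+j]$. This set is determined by $(Y_n)_{n\le0}$, and $|B|\le3u$.

Suppose that $u\le n<2u$ and that opening $n$ finds its app at a position in $(k,k+j]$. Since $n\le k$, this app is not among $X_0,\dots,X_{n-1}$. Each intervening opening moved it back by zero or one position, so it belongs to $B$.

Let $f_b$ be the probability, given $Y_0$, that the first occurrence of $b$ in $X_0,X_1,\dots$ has an index in $[u,2u)$. Summing over $n$, and then using the Markov property and Cauchy–Schwarz, gives
$$u\alpha\le\mathbb E\sum_{b\in B}f_b\le\Bigl(3u\,\mathbb E\sum_bf_b^2\Bigr)^{1/2}.$$

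Let $\Gamma$ be the number of steps from opening 0 back to the previous opening of the same app. By reversibility, $f_b^2$ is the conditional probability that the nearest occurrences of $b$ on both sides of 0 are at distances in $[u,2u)$. By stationarity,
$$\mathbb E\sum_bf_b^2=\sum_{u\le n,n'<2u}\mathbb P(\Gamma=n+n')\le u\,\mathbb P(2u\le\Gamma<4u).$$
Hence $\alpha^2\le3\,\mathbb P(2u\le\Gamma<4u)$. These events are disjoint for $u=2^ij$ with $0\le i<\lfloor\log_2(k/j)\rfloor$. Summing over $i$ completes the proof. □

### A.7 Proof of Theorem 3.8

Let $b_n$ be the last app in the list after opening $n$. Call $n+1$ a *hit* if $X_{n+1}=b_n$. Put
$$p(y,b)=\mathbb P(X_1=b\mid Y_0=y),\qquad q(y,b)=\mathbb P(b_0=b\mid Y_0=y),\qquad h_n=p(Y_n,b_n).$$
Then $r_k=\mathbb E\sum_bp(Y_0,b)q(Y_0,b)$.

By reversibility, $q(y,b)$ is also the conditional probability that $b$ is the last app to appear in $X_0,X_1,\dots$. If $b_0$ is that app, then none of $1,\dots,k-2$ is a hit. Let $E_n$ be the event that none of $n+1,\dots,n+k-2$ is a hit. Since $\sum_bp(y,b)=1$, Cauchy–Schwarz gives
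$$r_k^2\le\mathbb E\sum_bp(Y_0,b)q(Y_0,b)^2\le\mathbb E[h_0\mathbf 1_{E_0}].$$

Let $\eta_s$ be the first hit after $s$, and put $U_s=\sum_{n=s}^{\eta_s-1}h_n$. The process
$$\mathbf 1\{\eta_s>n\}\exp\Bigl(\sum_{i=s}^{n-1}h_i\Bigr),\qquad n\ge s,$$
starts at 1 and is a supermartingale, because $(1-h)e^h\le1$. At $n=\eta_s-1$ it is at least $e^{U_s-1}$. The maximal inequality gives $\mathbb P(U_s>x)\le e^{1-x}$.

If $s$ is the first index in $[0,k-2]$ at which $E_s$ occurs, then $\eta_s\ge k-1$, and so $\sum_{n=0}^{k-2}h_n\mathbf 1_{E_n}\le U_s$. By stationarity and a union bound,
$$(k-1)r_k^2\le\mathbb E\max_{0\le s\le k-2}U_s\le\int_0^\infty\min\{1,ke^{1-x}\}\,dx=2+\ln k.\qquad\square$$

### A.8 Proof of Theorem 4.1

*Construction.* Let $L\ge1$ be an absolute constant chosen below. Put
$$\nu=\frac{\varepsilon}{6L},\qquad m=\Bigl\lceil\sqrt{200\,\nu k\ln(4k)}\Bigr\rceil.$$
For large $k$, we have $2\le m\le k/4$ and $m\le C\sqrt{\varepsilon k\ln k}$. The intent is the walk on $\mathbb Z_{2m}$ that jumps to each neighbor at rate $\nu$.

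For $0\le j\le m$, let $w_j=(j+1)^{-3/2}+(m-j+1)^{-3/2}$, and let $\Omega=\sum_jw_j<6$. Clock app $i\in\mathbb Z_{2m}$ has rate $\varepsilon w_j/\Omega$ in state $i-j$, for $0\le j\le m$, and rate zero elsewhere. Each of the $k-2m$ background apps has the constant rate $(1-\varepsilon)/(k-2m)\in[1/(2k),2/k]$. In every state, the clock rates sum to $\varepsilon$ and all rates sum to 1.

*The first position.* The total rate is constant. Hence, given $Z$, the latest opening is of app $b$ with probability at most $\max_z\lambda_b(z)$. The query concerns a clock app with probability $\varepsilon$, so $r_1\le\varepsilon^2+2/k$.

*A crossing.* By reversibility, $r_k$ is the $\mathbb P^*$-probability that all other apps are opened before $a$ when time runs forward. Consider the following three events in turn.

1. The app $a$ is the clock app with index $Z_0$. This has probability at least $\varepsilon/6$. By rotation, take $a=Z_0=0$.
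2. The intent's first jump goes to 1, before $a$ is opened. This has conditional probability at least $\nu/(2\nu+\varepsilon)=1/(2+6L)$.
3. The intent then reaches $m$ before returning to 0. This has conditional probability $1/m$.

Condition on all three, and call the path from 1 until the arrival at $m$ the *crossing*. App 0 has rate zero throughout the crossing. We show that all other apps are opened during it with probability at least $1/4$.

For $2\le j\le m$, let $H_j$ be the time the crossing takes to reach $j$. Fix $x>0$, and define $\vartheta>0$ by $2\cosh\vartheta=2+x$. The function $u(z)=\sinh(z\vartheta)/\sinh(j\vartheta)$ solves
$$u(z+1)+u(z-1)-2u(z)=xu(z),\qquad u(0)=0,\quad u(j)=1.$$
So $u(1)$ is the expectation of $e^{-x\nu H_j}$ for the unconditioned walk, restricted to reaching $j$ before 0. Conditioning multiplies it by $(j/m)/(1/m)=j$. Therefore
$$F_j(x):=\mathbb Ee^{-x\nu H_j}=\frac{j\sinh\vartheta}{\sinh(j\vartheta)}. \tag{A.5}$$
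This function does not depend on $m$.

*Clock apps.* For $2\le j\le m$, app $j-1$ has rate at least $L\nu j^{-3/2}$ on the states $1,\dots,j-1$. It is therefore missed with probability at most $F_j(Lj^{-3/2})$. The same bound with $j=m$ holds for app $m$.

App $2m-j+1$ has rate at least $L\nu j^{-3/2}$ on the states $m-j+1,\dots,m-1$. The law of the crossing is invariant under time reversal combined with $z\mapsto m-z$. Indeed, every state sequence and its image have equal probability, and the holding times are independent and identically distributed. So this app, too, is missed with probability at most $F_j(Lj^{-3/2})$.

The probability of missing some clock app other than 0 is thus at most
$$3\sum_{j\ge2}F_j(Lj^{-3/2}).$$
At $L=1$, formula (A.5) makes the terms $\exp(-(1+o(1))j^{1/4})$, so the series converges. Each term decreases to zero as $L\to\infty$. We fix $L$ so that the bound is at most $1/4$.

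*Background apps.* For an integer $n$ we have $\cosh(n\vartheta)\ge1+n^2x/2$. Hence
$$\frac{\sinh(m\vartheta)}{\sinh\vartheta}=\sum_{l=0}^{m-1}\cosh\bigl((m-1-2l)\vartheta\bigr)\ge\frac{m(m^2-1)x}{6}\ge\frac{m^3x}{8}.$$
Thus $F_m(x)\le8/(m^2x)$. Markov's inequality with $x=100/m^2$ gives
$$\mathbb P(\nu H_m\le m^2/100)\le 8e/100<1/4.$$
Outside this event, $H_m\ge2k\ln(4k)$. Each background app is then missed with probability at most $1/(4k)$, so some background app is missed with probability at most $1/4$.

The three failure probabilities total at most $3/4$. We conclude that
$$r_k\ge\frac\varepsilon6\cdot\frac1{2+6L}\cdot\frac1m\cdot\frac14\ge c\sqrt{\frac{\varepsilon}{k\ln k}}.\qquad\square$$

### A.9 Proof of Theorem 4.2

Let $m=\lceil\sqrt{6k\ln(2k)}\rceil$. Take the cycle $\mathbb Z_m$ with unit conductances. Attach $k-m$ leaves to vertex 0, each by an edge of conductance $m/(k-m)$, and consider the random walk on this network.

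Each nonzero cycle vertex has stationary probability $1/(2m)$. For large $k$, the vertices $x\in[m/4,3m/4]$ therefore have total probability at least $1/6$.

An excursion from such an $x$ returns from the side opposite to its departure with probability $1/m$. In that case it visits the whole cycle.

After the excursion reaches 0, leaf visits compete with the return to $x$. The leaf edges have total conductance $m$, and the effective conductance from 0 to $x$ is $1/x+1/(m-x)$. The number of leaf visits is therefore geometric on $\{0,1,\dots\}$, independently of the sides of departure and return, with mean
$$M=x(m-x)\ge\frac{3m^2}{16}\ge k\ln(2k).$$
There are at least $M$ leaf visits with probability $(M/(M+1))^M\ge1/e$. The visited leaves are independent and uniform, so $M$ visits miss some leaf with probability at most $ke^{-M/k}\le1/2$. Hence $r_k\ge1/(12em)$. □
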